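# Platform Assignment including Track Changes: Tight Bounds on the Size of Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $n$ delayed trains are reassigned to the $P$ platform tracks of a station, their waiting time must be weighed against the number of track changes. A report by Dollevoet, Huisman, Schmidt and Schöbel states that this problem has a totally unimodular formulation with $O(n^2P)$ variables. We show that the statement is incorrect, and we determine how large a correct formulation must be. For every fixed $P\ge2$, a linear formulation that is exact for all passenger weights and change penalties needs $n^{P-o(1)}$ inequalities in the worst case, and $Pn^P$ inequalities suffice. The lower bound permits arbitrary additional variables and uses no complexity assumption. It holds even if all trains are planned on one track and all changes cost the same. Nevertheless, for fixed $P$ the problem can be solved with $O(n^{P-1}\log^2 n)$ arithmetic operations. For $P\ge3$, this exponent is optimal if the Primal Pathwidth Strong Exponential Time Hypothesis holds.

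**Keywords:** Delay management, platform assignment, extended formulations, dynamic programming, lower bounds

## 1 Introduction and Motivation

A train that waits outside a station for an occupied platform track can often enter sooner on another track. This saves time for its passengers, but it forces those on the platform to move. Dollevoet et al. (2012), henceforth *the report*, solve this platform assignment problem in every iteration of their heuristic for delay management with station capacities. They first show that linear programming solves the problem when track changes are free. They then index the variables by tracks, add a penalty for changes, and state without a separate proof that the constraint matrix remains totally unimodular (Lemma 5 of the report).

A station with two tracks shows that the penalty makes a difference. Consider the following trains, each of which may enter at any moment between its wish time and its latest enter time.

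| Train | Wish time | Latest enter time | Leave time | Planned track |
|---|---|---|---|---|
| 1 | 3 | 3 | 4 | 0 |
| 2 | 2 | 4 | 5 | 0 |
| 3 | 0 | 5 | 6 | 0 |
| 4 | 5 | 5 | 6 | 1 |

Let a minute of waiting cost 1 and a track change cost 2. Trains 3 and 4 need different tracks.

- Suppose train 3 stays on track 0. Moving neither of trains 1 and 2, only train 1, only train 2, or both costs 7, 7, 6 and 6, respectively.
- Suppose trains 3 and 4 exchange tracks, at a cost of 4. Then either a third train moves or train 2 waits for two minutes. The total is at least 6.
- The linear relaxation can mix two schedules on each track, with weight $1/2$ each. It uses $\{1,2,3\}$ and $\{3\}$ on track 0, and $\{1,4\}$ and $\{2,4\}$ on track 1, with all trains entering as early as possible. This satisfies constraints (25)–(26) of the report. It has $3.5$ minutes of waiting and one change, so it costs $5.5$.

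Hence the matrix is not totally unimodular. One may still hope to repair the formulation with further inequalities or better variables. This paper determines the size of the best possible repair.

We obtain three results. The main one is that, for each fixed $P\geq 2$, the smallest exact linear formulation has worst-case size between
$$n^P\exp\bigl(-O(\sqrt{\log n\log\log n})\bigr)\qquad\text{and}\qquad Pn^P .$$
Here a formulation may depend arbitrarily on the times and the planned tracks, while passenger weights and the penalty enter only the objective. Each additional track thus raises the exponent by one, whereas size $O(n^2)$ suffices for every $P$ when changes are free.

The second result is an algorithm with $O(n^{P-1}\log^2n)$ operations for fixed $P$. In the worst case, it finishes before any exact linear formulation can be written down. The third is that, for $P\ge 3$, a smaller exponent would refute the Primal Pathwidth Strong Exponential Time Hypothesis (pw-SETH). When $P$ is part of the input, the problem is strongly NP-hard, and W[1]-hard in $P$.

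Section 2 discusses earlier work. Section 3 defines the problem and gives a flow formulation, and Section 4 presents the algorithm. Section 5 shows that a queue of trains can simulate a program with $P-1$ registers. Section 6 derives the lower bounds from this simulation, and Section 7 concludes.

## 2 Literature Review

Platform assignment with wish times is studied in the report. Its journal version (Dollevoet et al., 2015) treats the problem without penalties as a minimum cost flow problem. Our correction concerns the text of the report, and it does not affect the result for free changes.

The closest lower bounds concern fixed time intervals. Arkin and Silverberg (1987) prove that interval scheduling with eligible machines is NP-hard, and Biró et al. (1992) prove this for precoloring extension in interval graphs. These results already make total unimodularity implausible when the number of tracks is unbounded. For $m$ machines, Arkin and Silverberg (1987) and Sung and Vlach (2005) give dynamic programs with running time $O(mn^{m+1})$. Hermelin et al. (2022) prove W[1]-hardness in $m$, using $\binom k2+1$ machines to detect a $k$-clique. Their problem allows jobs to be rejected. In a station every train must be served, and with fixed intervals it would suffice to remember the positions of the at most $P$ trains present. The difficulty studied here arises from combining flexible enter times with change penalties. We know of no earlier lower bound for this combination with a fixed number of tracks.

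Yannakakis (1991) relates the size of linear formulations to coverings of a slack matrix by rectangles. Fiorini et al. (2015) apply this to the unique disjointness matrix $(|A\cap B|-1)^2$, building on Razborov (1992) and de Wolf (2003). Later work treats parameterized independent set (Gajarský et al., 2015), bounded treewidth (Faenza et al., 2018) and makespan scheduling (Tiwary et al., 2019). Our matrix combines unique disjointness with a threshold comparison. Its disjointness part is of the pattern matrix type studied by Chan et al. (2016) and Lee et al. (2015). We analyze it directly with the sunflower lemma, which Lovett et al. (2022) also use in this area. The threshold is what raises our exponent from $P-1$ to $P$.

Our upper bounds use two standard ideas: turning a dynamic program into a flow formulation (Martin et al., 1990), and accelerating it with convex hulls (Wagelmans et al., 1992). The pw-SETH is due to Lampis (2024), as is the idea of reducing from width $p$ to instances of size about $2^{p/k}$. Recent preprints report refutations of the classical ETH and SETH; see Kundu et al. (2026). We use neither hypothesis. To our knowledge the weaker pw-SETH remains open, and we state the result that involves it as an implication.

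## 3 Linear Programming Formulations

### 3.1 Platform assignment with track changes

A *timetable* consists of tracks $0,\dots,P-1$ and $n$ trains. Train $i$ has a wish time $w_i$, a latest enter time $h_i$ and a leave time $e_i$, where $w_i\le h_i<e_i$. It also has a planned track $p_i$. The report writes $h_{i'}$ for $e_i$.

A *solution* gives each train a track $\sigma(i)$ and an enter time $q_i\in[w_i,h_i]$, such that the intervals $(q_i,e_i)$ on each track are disjoint. We assume that a solution exists. Let $C=|\{i:\sigma(i)\ne p_i\}|$ be the number of changes.

**(PAC)** *Given a timetable, weights $c_i\ge0$ and a penalty $\lambda\ge0$, find a solution that minimizes $\sum_i c_iq_i+\lambda C$.*

This is problem (25)–(28) of the report with one good track per train and all changes counted equally.

For a feasible assignment $\sigma$, the earliest possible $q_i$ is the larger of $w_i$ and the leave time of the preceding train on the same track. It is $w_i$ if there is no such train. When we evaluate a function of $(q,C)$ *at an assignment*, we use these earliest times.

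A *linear formulation* of a timetable is a polyhedron $Q$ with an affine map $\varphi:Q\to\mathbb R^{n+1}$ such that, for all $(c,\lambda)\ge0$,
$$\min_{z\in Q}\ (c,\lambda)\cdot\varphi(z)$$
equals the optimal value of (PAC). Its *size* is the number of inequalities describing $Q$, including bounds on variables. Variables and equations are not counted, and $Q$ need not be efficiently computable. If Lemma 5 of the report were true, it would give a linear formulation of size $O(n^2P)$.

### 3.2 A flow formulation

Number the trains so that $e_1\le\dots\le e_n$, and put $e_0=\min_i w_i$. An assignment is feasible if and only if $e_i\le h_j$ whenever $i<j$ are consecutive trains on one track.

We define an acyclic network whose nodes are the vectors $\mu\in\{0,\dots,n\}^P$ with distinct nonzero entries. The entry $\mu_p$ is the last train assigned to track $p$ so far. Let $i=1+\max_p\mu_p$, and suppose $i\le n$. For each $p$ with $e_{\mu_p}\le h_i$, an arc leads from $\mu$ to the node in which $\mu_p$ is replaced by $i$. This arc contributes $\max\{w_i,e_{\mu_p}\}$ to $q_i$, and it contributes 1 to $C$ if $p\neq p_i$.

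**Lemma 1.** *Every timetable has a linear formulation of size at most $Pn^P$.*

*Proof.* The paths from the zero vector to the nodes with largest entry $n$ correspond to the feasible assignments. Let $Q$ be the set of unit flows from the zero vector to these nodes, and let $\varphi$ add up the contributions of the arcs. Every such flow is a convex combination of paths. The only inequalities are the nonnegativity constraints, and there are at most $Pn^P$ arcs. □

## 4 A dynamic programming approach

A shortest path in this network can be found without inspecting all arcs. The method allows an arbitrary penalty $d_{ip}$ for putting train $i$ on track $p$.

**Theorem 1.** *For fixed $P\ge2$, (PAC) can be solved with $O(n^{P-1}\log^2n)$ arithmetic operations and comparisons.*

*Proof.* Let $D(\mu)$ be the length of a shortest path to $\mu$, or $\infty$ if there is none. Call a node *fresh* if its largest entry exceeds the largest of its other entries by exactly one. There are at most $Pn^{P-1}$ fresh nodes, and we compute $D$ only for these.

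Put
$$T_p(j)=\sum_{t=1}^j\bigl(c_t\max\{w_t,e_{t-1}\}+d_{tp}\bigr).$$
Let $g(j)$ be the least $f\ge1$ such that $e_{t-1}\le h_t$ for all $f<t\le j$.

Consider a node $\mu$ with largest entry $\mu_p=j\ge1$. Let $f$ be one more than the largest of its other entries, and let $\hat\mu$ be the fresh node obtained by replacing $j$ with $f$. Every path to $\mu$ puts trains $f,\dots,j$ on track $p$. Therefore
$$D(\mu)=D(\hat\mu)-T_p(f)+T_p(j)\quad\text{if }f\ge g(j),\tag{1}$$
and $D(\mu)=\infty$ otherwise. Taking $j=n$, we obtain the optimal value by one pass over the fresh nodes.

We process the fresh nodes in increasing order of their largest entry $\mu_p=i$. For $i=1$ the value is $c_1w_1+d_{1p}$. For $i\ge2$, let $p'$ be the track with $\mu_{p'}=i-1$, and let $\nu$ be the vector of the remaining $P-2$ entries.

A predecessor of $\mu$ has some $x\le i-2$ in position $p$. The fresh node associated with this predecessor has $x$ in position $p$, the value $f(x)=1+\max(\nu,x)$ in position $p'$, and $\nu$ elsewhere. It does not depend on $i$. Let $A_{p,p',\nu}(x)$ be its $D$-value minus $T_{p'}(f(x))$, or $\infty$ if $x$ repeats a nonzero entry of $\nu$. By (1),
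$$D(\mu)=d_{ip}+T_{p'}(i-1)+\min_x\bigl\{A_{p,p',\nu}(x)+c_i\max\{w_i,e_x\}\bigr\}.\tag{2}$$
The minimum ranges over $0\le x\le i-2$ with $e_x\le h_i$ and $f(x)\ge g(i-1)$. These $x$ form an interval, which binary search finds. All required values of $A$ are known, because $f(x)\le i-1$.

Split the interval according to whether $e_x\le w_i$. It remains to minimize $A(x)$ on one part and $A(x)+c_ie_x$ on the other. For each of the $O(n^{P-2})$ lists $A_{p,p',\nu}$ and each dyadic block of indices, we store the lower convex hull of the finite points $(e_x,A(x))$. A hull is built as soon as all values in its block are known. The points are already sorted by $e_x$, so this takes $O(n\log n)$ operations per list.

An interval is a union of $O(\log n)$ dyadic blocks, and a linear function is minimized over each hull by binary search. Thus (2) takes $O(\log^2n)$ operations. Storing the minimizers yields an optimal assignment. □

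## 5 Trains queueing for one platform track

From now on, $k=P-1$. A *queue* is a timetable with trains $t=0,\dots,n-1$, where $n>k$, such that
$$h_t=t,\qquad e_t=t+1,\qquad p_t=0,\qquad w_t\in\{0,\dots,t\}.$$
The trains are planned back to back on one track, and every assignment is feasible. We identify train $t$ with time $t$.

While a train uses one track, each of the other $k$ tracks retains one number: the time at which it was last vacated. We use these numbers as the memory of a program.

### 5.1 Assignments with minimal waiting time

Fix an assignment $\sigma$. A train $t\ge1$ is a *switch* if $\sigma(t)\ne\sigma(t-1)$. For a switch $t$, let $\ell(t)$ be the leave time of the preceding train on track $\sigma(t)$, or 0 if there is none. Then
$$q_t=\max\{w_t,\ell(t)\}\ \text{ if $t$ is a switch},\qquad q_t=t\ \text{ otherwise}.\tag{3}$$

If $\ell(t)>0$, then $\ell(t)$ is itself a switch, and it is smaller than $t$. No two switches have the same positive value of $\ell$. At most $k$ switches have $\ell(t)=0$, since each is the first train on a track other than $\sigma(0)$. The switches therefore split into at most $k$ *chains* $t_1<t_2<\cdots$ with $\ell(t_1)=0$ and $\ell(t_{j+1})=t_j$.

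Conversely, take $k$ disjoint nonempty increasing sequences in $\{1,\dots,n-1\}$. Declare one track *active*, and let each sequence hold one of the other tracks. Go through the trains in order. If train $t$ belongs to a sequence, exchange the active track with the track held by that sequence. Then assign $t$ to the active track. The chains of the resulting assignment are the given sequences, and every assignment with $k$ chains arises from this *exchange rule*.

We now control the chains through the weights. Fix a family of disjoint sets of consecutive trains, called *groups*. We require each train $t$ to be of one of three types, and we define its *parents* accordingly.

- A *rigid* train has $w_t=t$. It has no parent.
- An *ordinary* train has $w_t<t$, and no group contains both $w_t$ and $t$. Its only parent is $w_t$.
- A *collector* belongs to a group whose first train is $w_t<t$. Its parents are $w_t,\dots,t-1$.

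An assignment is *tight* if it has $k$ chains, these end in the last $k$ trains, and $\ell(t)$ is a parent of $t$ for every switch $t$.

Call $x$ *interior* if $x-1$, $x$ and $x+1$ lie in one group. Define $\pi(0)=0$ and
$$\pi(t+1)-\pi(t)=1+|\{x\in\{1,\dots,t\}:x\text{ is not interior}\}|.$$
The function $\pi$ is integral, strictly increasing and convex. Its slope changes exactly at the points that are not interior. Put $c_t^*=(\pi(t)-\pi(w_t))/(t-w_t)$ if $w_t<t$, and $c^*_t=1$ otherwise. Then $1\le c_t^*\le n$. Define
$$\Delta(q)=\sum_{t=n-k}^{n-1}\pi(t)-\sum_{t=0}^{n-1}c_t^*(t-q_t).$$

**Lemma 2.** *We have $\Delta=0$ at every tight assignment, and $\Delta\ge1/n$ at every other assignment.*

*Proof.* For a switch $t$ with $x=\ell(t)$, put
$$\varepsilon_t=\pi(t)-\pi(x)-c_t^*\bigl(t-\max\{w_t,x\}\bigr).$$
We claim that $\varepsilon_t=0$ if $x$ is a parent of $t$, and $\varepsilon_t\ge1/n$ otherwise.

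If $t$ is rigid, then $\varepsilon_t=\pi(t)-\pi(x)\ge1$. If $t$ is not rigid and $x\le w_t$, then $\varepsilon_t=\pi(w_t)-\pi(x)$. This is zero for $x=w_t$ and at least 1 for $x<w_t$.

Finally, let $w_t<x<t$. Then $\varepsilon_t$ is the height above $\pi(x)$ of the chord of $\pi$ from $w_t$ to $t$. It is a nonnegative multiple of $1/(t-w_t)$. It vanishes if and only if $w_t+1,\dots,t-1$ are all interior. This means that $w_t$ and $t$ share a group, so that $t$ is a collector. The claim follows.

Using (3) and summing along the chains, we get
$$\Delta=\sum_{t\text{ a switch}}\varepsilon_t+\Bigl(\sum_{t=n-k}^{n-1}\pi(t)-\sum_{t\text{ ends a chain}}\pi(t)\Bigr).$$
The bracket is a nonnegative integer. It vanishes if and only if the ends of the chains are exactly the last $k$ trains. □

### 5.2 Register programs

We write $[N]=\{1,\dots,N\}$. A *program* $\Pi$ acts on $k$ registers. At each point of the program, register $j$ has a finite nonempty set $V_j$ of possible states. These sets are singletons at the start and at the end. The program is a fixed sequence of instructions of three kinds.

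- A *move* on register $j$ is given by a new state set $V'$ and a relation $R\subseteq V_j\times V'$. It replaces the state $v$ by any $v'$ with $(v,v')\in R$. Its size is $|R|+|V'|$.
- A *test* on registers $i\ne j$ is given by nonempty sets $S_i\subseteq V_i$ and $S_j\subseteq V_j$. Let $X_i,X_j\in\{0,1\}$ indicate whether the current states lie in these sets. The test changes no state, and it *succeeds* if $X_i=X_j$. Its size is $|S_i|+|S_j|$.
- A *jump* on a register with state set $[N]$ replaces its state $a$ by any $b\in[N]$. Its size is $N$. A program contains at most one jump.

The size $|\Pi|$ is $k$ plus the sum of the sizes of the instructions. A *trace* is a sequence of states that obeys all moves and the jump. A *run* is a trace in which every test succeeds.

A function on the runs is *observable* if it is a linear combination of constants and the following functions:

- the indicator that a given move uses a given pair $(v,v')$;
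- for the jump from $a$ to $b$, the functions $\mathbf 1[a=a_0]$, $\mathbf 1[b=b_0]$ and $a\cdot\mathbf 1[b=b_0]$, where $a_0,b_0\in[N]$.

Registers communicate as follows. Let $g:V_i\to[s]$ be surjective. Register $j\ne i$ *reads* $g$ by moving from $v$ to any pair $(v,\delta)$ with $\delta\in[s]$. Then, for each $\delta_0\in[s]$, a test compares the conditions $g(v_i)=\delta_0$ and $\delta=\delta_0$, where $v_i$ is the state of register $i$. In a run, this forces $\delta=g(v_i)$.

A read has size $O(s|V_j|+|V_i|)$. It makes every function of the pair $(v,g(v_i))$ observable. A further move can use $\delta$ or discard it.

### 5.3 From a program to a queue

In the following construction, the waiting times enforce the moves and the number of track changes enforces the tests.

**Lemma 3.** *For every program $\Pi$ with $k$ registers, there is a queue with $k+1$ tracks and $n=O(|\Pi|)$ trains, a set $\mathcal R$ of assignments with a map from $\mathcal R$ onto the runs of $\Pi$, and a function*
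$$\Psi(q,C)=\gamma-\sum_t\gamma_t(t-q_t)+C$$
*with the following properties.*

1. *We have $\Psi=0$ on $\mathcal R$, and $\Psi\ge1/2$ at all other assignments.*
2. *Every observable function agrees on $\mathcal R$ with an affine function of $q$.*
3. *The number $\gamma$ is an integer. Each $\gamma_t$ is a rational number in $[1,4n^4]$ with denominator at most $2n$.*

*The queue and $\Psi$ can be computed in time $|\Pi|\operatorname{polylog}|\Pi|$.*

*Proof.* **Construction.** The queue consists, in this order, of a barrier of $B$ rigid trains, one block for each instruction, a second barrier of $B$ rigid trains, and $k$ final trains. Let $n_0\le4|\Pi|$ be the number of trains outside the barriers, and put $B=n_0+1$.

While building the blocks, we maintain an *anchor* train for each current state of each register. The initial states have anchor 0.

*Move.* For each $v'\in V'$, append a group. It begins with one ordinary *pair train* for each $(v,v')\in R$, whose wish time is the anchor of $v$. It ends with a train whose wish time is the first train of the group. This last train becomes the anchor of $v'$. It is a collector, or it is rigid if no pair ends in $v'$.

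*Test.* Append an *opener* and a *closer* for each state in $S_i$ and each state in $S_j$, in the order
$$\text{openers of }S_i,\quad\text{openers of }S_j,\quad\text{closers of }S_j,\quad\text{closers of }S_i.$$
Each set is listed in the same order both times. These trains are ordinary and lie in no group. The wish time of an opener is the anchor of its state. The wish time of a closer is its opener, and the closer becomes the new anchor. All other states keep their anchors. The distance from an opener to its closer is $L_i=|S_i|+2|S_j|$ for register $i$, and $L_j=|S_j|$ for register $j$.

*Jump.* Append the $4N$ trains
$$\alpha_1,\dots,\alpha_N,\quad\alpha'_1,\dots,\alpha'_N,\quad\beta_1,\dots,\beta_N,\quad\beta'_1,\dots,\beta'_N .$$
The middle $2N$ trains form a group, and the $\beta_b$ are collectors. The other trains are ordinary. The wish times of $\alpha_a$, $\alpha'_a$ and $\beta'_b$ are the anchor of $a$, $\alpha_a$ and $\beta_b$, respectively. The new anchor of $b$ is $\beta'_b$. If there is no jump, put $N=0$.

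*Final trains.* For each register, append an ordinary train whose wish time is the anchor of its only remaining state.

**Tight assignments.** Apart from train 0, the parents of a train belong to the same register as that train. A tight assignment therefore has one chain per register. Following parents backwards from the final train shows that the chain of a register contains exactly these further trains:

- in a move on the register, one pair train leaving its current state, and the collector of that group;
- in a test involving the register, the opener and closer of its current state, if that state is in the tested set;
- in a jump on the register, trains $\alpha_a,\alpha'_a,\beta_{b_1},\dots,\beta_{b_\kappa},\beta'_b$, where $a$ is its current state, $\kappa\ge1$ and $b_1<\dots<b_\kappa=b$.

Thus a tight assignment determines a trace. If there is no jump, put $\kappa=1$. By the exchange rule, every trace comes from a tight assignment with $\sigma(0)=0$ and $\kappa=1$. Let $\mathcal R$ consist of the tight assignments with $\sigma(0)=0$ and $\kappa=1$ whose trace is a run.

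For an ordinary train $t$, define $\chi_t=(t-q_t)/(t-w_t)$. This is affine in $q$ and lies in $[0,1]$ at every assignment. At a tight assignment, it indicates whether $t$ lies on a chain. On $\mathcal R$, equation (3) also gives
$$\beta_{b_0}-q_{\beta_{b_0}}=(N+b_0-a)\,\mathbf 1[b=b_0],\qquad \chi_{\beta'_{b_0}}=\mathbf 1[b=b_0],\qquad \chi_{\alpha_{a_0}}=\mathbf 1[a=a_0].$$
Together with $\chi_t$ for the pair trains, this proves property 2.

**Counting changes.** For a pair train $t$, let $\omega_t$ be its distance to the collector of its group. In a test, put $\omega_t=L_i-L_j/2$ for the openers of $S_i$ and $\omega_t=L_j/2$ for the openers of $S_j$. Define
$$\Phi(q,C)=C-\sum_t\omega_t\chi_t-2N-k,$$
where the sum runs over pair trains and openers.

Consider a tight assignment. The amount subtracted for each block is at most the number of trains in that block. Hence $\Phi\ge C-n_0$.

By the exchange rule, every move and every test restores the track that was active before it. The jump makes $\kappa+3$ exchanges with one chain, so it restores the active track if and only if $\kappa$ is odd. Consequently, if $\sigma(0)\ne0$ or $\kappa$ is even, one whole barrier is off track 0. In that case $\Phi\ge B-n_0=1$.

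Now let $\sigma(0)=0$ and let $\kappa$ be odd. Track 0 is then active between the blocks, and we count the changes block by block.

- In a move, the trains off track 0 run from the chosen pair train $t$ up to, but excluding, its collector. There are $\omega_t$ of them.
- In a test, the number of trains off track 0 is $L_iX_i+L_jX_j(1-X_i)$. Subtracting $(L_i-L_j/2)X_i+(L_j/2)X_j$ leaves $\tfrac12L_j(X_i-X_j)^2$.
- In the jump, the number is $2N+E$, where $E=(b_2-b_1)+(b_4-b_3)+\dots+(b_{\kappa-1}-b_{\kappa-2})$. Thus $E=0$ for $\kappa=1$ and $E\ge1$ for $\kappa\ge3$.
- All $k$ final trains are off track 0.

It follows that
$$\Phi=E+\sum_{\text{tests}}\tfrac12L_j(X_i-X_j)^2 .$$
So $\Phi=0$ on $\mathcal R$, and $\Phi\ge1/2$ at every other tight assignment.

Finally, $0\le\omega_t\le n$ gives $\Phi\ge-2n^2$ at every assignment. By Lemma 2, the function $\Psi=\Phi+3n^3\Delta$ has property 1. Its coefficients are $\gamma_t=3n^3c_t^*$, increased by $\omega_t/(t-w_t)$ for pair trains and openers. Property 3 and the time bound follow from the construction. □

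## 6 Analyzing the limits of formulations and algorithms

### 6.1 The size of linear formulations

A *positive rectangle* of a matrix is a product of a set of rows and a set of columns on which all entries are positive. The next lemma adapts the argument of Yannakakis (1991).

**Lemma 4.** *Let $F$ be a matrix whose rows are the runs of a program and whose columns are nonnegative observable functions. If the queue of Lemma 3 has $n$ trains and a linear formulation of size $r$, then $r+n+2$ positive rectangles cover the positive entries of $F$.*

*Proof.* Let $(Q,\varphi)$ be the formulation. The polyhedron $\varphi(Q)+\mathbb R^{n+1}_{\ge0}$ contains the point $(q,C)$ of every solution. Otherwise a separating hyperplane would give nonnegative weights for which the linear program has a larger value than that solution. For each run, choose a corresponding assignment in $\mathcal R$ and write its point as $\varphi(z)+\rho$, with $z\in Q$ and $\rho\ge0$.

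Represent a column of $F$ by an affine function of $q$, and add a large multiple of $\Psi$. By Lemma 3, the resulting affine function $G$ agrees with the column on $\mathcal R$, has a nonnegative gradient $\nabla G$, and is nonnegative at every assignment. Since the formulation is exact for the weights $\nabla G$, the function $G\circ\varphi$ is nonnegative on $Q$.

Let $s_1,\dots,s_r$ be the slacks of the inequalities of $Q$. By Farkas' lemma, there are $y_0,\dots,y_r\ge0$, depending only on the column, such that
$$G(\varphi(z)+\rho)=y_0+\sum_{j=1}^ry_js_j(z)+\nabla G\cdot\rho .$$
Hence $F$ is a sum of $r+n+2$ nonnegative matrices of rank at most one. Their supports are the required rectangles. □

**The program.** Take integers $s\ge2$ and $m\ge1$, and put $N=s^m$.

1. Each register $i<k$ moves to an arbitrary state $x^i\in[s]^m$. We call the coordinates of these states *digits*. Register $k$ moves to an arbitrary state $a\in[N]$.
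2. Each register reads each digit held by another register, and discards it at once.
3. Register $k$ jumps from $a$ to $b$.
4. Register $k$ again reads and discards each digit.
5. Each register moves to a single final state.

For fixed $P$, the program has size $O(msN)$. Its runs correspond bijectively to the $N^P$ tuples $(x^1,\dots,x^{k-1},a,b)$. The following are observable: every function of one or two digits, every function of $a$ and at most one digit, every function of $b$ and at most one digit, and $a$ times any function of $b$.

**The matrix.** Let $U$ be the disjoint union of $[k-1]\times[m]\times[s]$ and $[N]$. Encode the digits and $b$ by the set
$$\xi=\{(i,j,x^i_j):i\in[k-1],\ j\in[m]\}\cup\{b\}\subseteq U .$$
It has $K=(k-1)m+1$ elements, and the runs are the pairs $(\xi,a)$.

The columns are the pairs $(Z,\theta)$ with $Z\subseteq U$ and $\theta\in[N]$. Put
$$u=|(\xi\setminus\{b\})\cap Z|,\qquad v=\mathbf 1[a<\theta],\qquad z=\mathbf 1[b\in Z],\qquad H=z(\theta-a)+\max\{a-\theta,0\},$$
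and define
$$F\bigl((\xi,a),(Z,\theta)\bigr)=(u-1)^2+(2u-1)(v+z)+2H .$$
Each column is observable, by the list above. Since $v,z\in\{0,1\}$, we also have
$$F=(u+v+z-1)^2+2(H-vz).$$
Here $H=\max\{a-\theta,0\}$ if $z=0$, and $H=\max\{\theta-a,0\}$ if $z=1$. Thus $H\ge vz$, and $F$ is nonnegative. The term $H$ stands in for the product $vz$, which is not on our list of observable functions.

We need only two further properties of $F$:
$$F=(|\xi\cap Z|-1)^2\qquad\text{if }a=\theta,\tag{4}$$
$$F=0\qquad\text{if }a<\theta\text{ and }\xi\cap Z=\emptyset.\tag{5}$$

We use the sunflower lemma of Erdős and Rado (1960). It states that any family of more than $K!(\tau-1)^K$ distinct $K$-element sets contains $\tau$ sets whose pairwise intersections all equal one set, the *kernel*. Removing the kernel from these sets leaves pairwise disjoint *petals*, which are nonempty if $\tau\ge2$.

**Lemma 5.** *Let $\tau=\lceil4KP\ln N\rceil$. At least $N^P/(2(K\tau)^K)$ positive rectangles are needed to cover the positive entries of $F$.*

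*Proof.* Let $Z$ be random, containing each element of $U$ independently with probability $1/(2K)$. Call an entry *special* if $a=\theta$ and $\xi\cap Z=\emptyset$, and give it the probability of $Z$ as its weight. Special entries are positive by (4). Their total weight is
$$N^P\Bigl(1-\frac1{2K}\Bigr)^K\ge \frac{N^P}2 .$$
We show that a positive rectangle $\mathcal X\times\mathcal Y$ contains weight at most $(K\tau)^K$.

For each $\theta$, put
$$\mathcal X_\theta=\{\xi:(\xi,\theta)\in\mathcal X\},\qquad \mathcal Y_\theta=\{Z:(Z,\theta)\in\mathcal Y\text{ and }Z\cap\xi=\emptyset\text{ for some }\xi\in\mathcal X_\theta\}.$$
The families $\mathcal Y_\theta$ are pairwise disjoint. Indeed, suppose $Z\in\mathcal Y_\theta\cap\mathcal Y_{\theta'}$ with $\theta<\theta'$, and take $\xi\in\mathcal X_\theta$ disjoint from $Z$. The rectangle then contains the entry $((\xi,\theta),(Z,\theta'))$, which is zero by (5). Consequently,
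$$\sum_\theta\Pr[Z\in\mathcal Y_\theta]\le1.\tag{6}$$

A row $(\xi,\theta)\in\mathcal X$ contributes the weight $\Pr[Z\in\mathcal Y_\theta,\ Z\cap\xi=\emptyset]$. Call the row *heavy* if this exceeds $N^{-P}$. The rows that are not heavy contribute at most 1 in total.

We claim that each $\theta$ has at most $K!(\tau-1)^K$ heavy rows. Otherwise their sets contain a sunflower $\xi_1,\dots,\xi_\tau$. Let $Z\in\mathcal Y_\theta$ be disjoint from $\xi_1$. Then $Z$ misses the kernel. Since the rectangle is positive, (4) shows that $Z$ meets no petal in exactly one element.

A random $Z$ meets a given petal in exactly one element with probability at least
$$\frac1{2K}\Bigl(1-\frac1{2K}\Bigr)^{K-1}\ge\frac1{4K},$$
and these events are independent for different petals. The row $(\xi_1,\theta)$ therefore contributes at most $(1-1/(4K))^\tau\le N^{-P}$. This contradicts its being heavy, and the claim follows.

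Each heavy row $(\xi,\theta)$ contributes at most $\Pr[Z\in\mathcal Y_\theta]$. By (6), the weight in the rectangle is at most $1+K!(\tau-1)^K\le(K\tau)^K$. □

**Theorem 2.** *Fix $P\ge2$. For every sufficiently large $n$, there is a queue with $P$ tracks and at most $n$ trains for which every linear formulation has size at least*
$$n^P\exp\bigl(-O(\sqrt{\log n\log\log n})\bigr).$$
*The implied constant depends only on $P$.*

*Proof.* By Lemma 3, the program above gives a queue with at most $Ams^{m+1}$ trains, where $A\ge1$ depends only on $P$. Put $m=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$, and let $s$ be the largest integer with $Ams^{m+1}\le n$. For large $n$ we have $2\le s\le n^{1/(m+1)}$ and $Am(2s)^{m+1}>n$. Hence
$$N=s^m\ge\frac{n}{Am\,2^{m+1}n^{1/(m+1)}}=n\exp\bigl(-O(\sqrt{\log n\log\log n})\bigr).$$
Moreover, $K=O(m)$ and $\tau=O(m\log n)$, so
$$(K\tau)^K=\exp\bigl(O(m\log\log n)\bigr)=\exp\bigl(O(\sqrt{\log n\log\log n})\bigr).$$
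By Lemmas 4 and 5, every linear formulation has size at least $N^P/(2(K\tau)^K)-n-2$. As $P\ge2$, the term $n+2$ is negligible. □

Together with Lemma 1, this determines the exponent.

**Corollary 1.** *For fixed $P\ge2$, the worst-case size of a smallest linear formulation for $n$ trains is $n^{P-o(1)}$. In particular, for fixed $P\ge3$ and $\varepsilon>0$, the relaxation of (25)–(27) in the report cannot in general be made exact for all weights by adding $O(n^{P-\varepsilon})$ inequalities, whatever variables and equations are added with them.*

### 6.2 The running time of algorithms

The primal graph of a Boolean formula joins two variables if they share a clause. The pw-SETH (Lampis, 2024) asserts that there is no $\varepsilon>0$ for which 3-SAT can be decided in time $(2-\varepsilon)^p|\phi|^{O(1)}$. Here the formula $\phi$ is given with a path decomposition of its primal graph of width $p$.

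**Theorem 3.** *Consider (PAC) on queues, with integer weights and penalty bounded by $O(n^6)$.*

1. *If it can be solved in time $O(n^{P-1-\varepsilon})$ for some fixed $P\ge3$ and $\varepsilon>0$, then the pw-SETH is false.*
2. *If $P$ is part of the input, it is NP-hard, and it is W[1]-hard with parameter $P$.*

*Proof.* We first reduce the existence of a run to (PAC). Take the queue of Lemma 3, and set $\lambda=4n^2$ and $c_t=\lceil\lambda\gamma_t\rceil$. At every assignment,
$$\lambda\Psi-n^2\ \le\ \lambda\gamma-\sum_tc_t(t-q_t)+\lambda C\ \le\ \lambda\Psi .$$
The middle expression is at most 0 on $\mathcal R$ and at least $n^2$ elsewhere. So the program has a run if and only if the optimal value of (PAC) is at most $\sum_tc_tt-\lambda\gamma$.

For the first statement, take a 3-CNF formula $\phi$ with a path decomposition of width $p$. Going through the bags in order, give each variable one of $p+1$ one-bit cells, so that variables in a common bag have different cells. Distribute the cells evenly over $k=P-1$ registers. Give register 1 an additional flag bit.

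The program initializes the registers and then goes through the bags. When a variable first appears, a move overwrites its cell with an arbitrary bit. Each clause is checked at a bag that contains all its variables, as follows.

- Register 1 clears the flag.
- For each literal, register 1 reads the relevant cell unless it holds that cell itself. It sets the flag if the literal is true, and discards any bit that it has read.
- A last move permits only the states in which the flag is set.

At the end, each register moves to a single state. The program has a run if and only if $\phi$ is satisfiable, and its size is $2^{p/k}|\phi|^{O(1)}$. We may assume $\varepsilon\le1$, so that $k-\varepsilon\ge1$. The supposed algorithm then decides $\phi$ in time $2^{(1-\varepsilon/k)p}|\phi|^{O(1)}$, including the construction. This refutes the pw-SETH.

For NP-hardness, use the same program with a single bag and one register per variable. It has polynomial size.

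For W[1]-hardness, we reduce from finding a $k$-clique in a simple graph with vertex set $V$. Each of $k$ registers chooses a vertex. For all $i<j$, register $j$ reads the vertex of register $i$, and a move discards it only if the two vertices are adjacent. Each register then moves to a single state. This program has size $O(k^2|V|^2)$, and it has a run if and only if a $k$-clique exists. The resulting queue has $P=k+1$ tracks. □

## 7 Conclusion and Further Research

Counting track changes raises the worst-case size of a linear formulation for platform assignment from $O(n^2)$ to $n^{P-o(1)}$ for each fixed $P\ge3$. The flow formulation is therefore optimal up to a factor $n^{o(1)}$, already for a single queue of trains. A combinatorial algorithm saves almost a factor $n$, and under the pw-SETH its exponent cannot be lowered.

These are worst-case results for exact optimization. Our hard instances use long waiting times, widely varying passenger weights and many track changes, so they do not conflict with the good computational results in the report. Two questions remain. The first is whether the exponents decrease when all passenger weights are equal, or when only a few changes are allowed. The second is whether small formulations can approximate the weighted sum of waiting time and changes within a constant factor.
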